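\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Binomial}{\mathsf{Binomial}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\CJ}{\textsf{Count-and-Jump}}

\title{Optimal $k$-Secretary with $O(1)$ Words of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiao and Zhang (ICALP 2026) showed that $O(\log k)$ words of memory suffice to attain the optimal competitive ratio $1-O(1/\sqrt k)$ in the $k$-secretary problem. We give a short, self-contained proof of their theorem that also lowers the memory to $O(1)$ words. The model is theirs: the stream has known length $n$ and uniformly random order, and a word holds one element or one $O(\log n)$-bit integer. Our algorithm is deterministic and comparison-based. It keeps a single threshold, counts how often the threshold is exceeded, and corrects it by jumping to the nearest element, on the appropriate side, in a window of suitable length. The analysis is one induction on an expected error and uses no tail bounds. In the same model, the procedure also finds the $k$-th largest element up to an expected rank error of $O(\sqrt k)$ using $O(1)$ words.
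\end{abstract}

\section{Introduction}
The secretary problem asks a player to pick one of $n$ numbers that arrive in random order, where each number must be taken or discarded on the spot. In the $k$-secretary problem, the player may take up to $k$ numbers and is measured against the sum of the $k$ largest. Kleinberg~\cite{Kle05} proved that the best competitive ratio is $1-\Theta(1/\sqrt k)$.

Kleinberg's algorithm uses order statistics of the observed elements as thresholds, and computing them directly takes $\Omega(k)$ words. Qiao and Zhang~\cite{QZ26} obtained the same ratio with $O(\log k)$ words. They design a recursive quantile estimator with expected rank error $O(\sqrt k)$, and run a new copy of it at each level of Kleinberg's recursion. The proof is long: the estimator can fail in several ways, its error must be transferred from a conditioned subsequence to the whole stream, and a second induction is needed for the competitive ratio. We know of no other proof of their theorem. This paper addresses the following question:
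\begin{quote}
\emph{Is there a direct argument that a player with little memory can be optimally competitive, and is the logarithm needed?}
\end{quote}

\subsection{Problem Setup}
\paragraph{Notations.} We work in the model of~\cite{QZ26}. The algorithm is given integers $n\ge k\ge1$. It reads, in one pass, a uniformly random permutation $s_1,\ldots,s_n$ of unknown numbers $x_1>\cdots>x_n$. The \emph{rank} of $x_i$ is $i$. We write $p\coloneqq k/n$ and $y^+\coloneqq\max\{y,0\}$, and use $\sd$ for the symmetric difference of sets.

\begin{problem}[$k$-Secretary]
Assume that $x_n\ge0$. Each element must be irrevocably accepted or rejected on arrival, and at most $k$ may be accepted. An algorithm is $\alpha$-competitive if, on every instance, the accepted elements have expected sum at least $\alpha\sum_{i=1}^k x_i$.
\end{problem}

\begin{problem}[Quantile estimation]
At the end of the stream, the algorithm outputs one of the elements. If this element is $x_i$, the error is $|i-k|$.
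\end{problem}

\paragraph{Memory model.} A word holds one stream element or one integer of magnitude polynomial in $n$. An algorithm is \emph{comparison-based} if it inspects elements only by comparing them with each other.

\subsection{Our Results}
Our main result implies~\cite[Theorem~1]{QZ26}, which has $O(\log k)$ in place of $O(1)$.

\begin{theorem}\label{thm:secretary}
There is a deterministic, comparison-based $k$-secretary algorithm that, given $n$ and $k$, is $(1-O(1/\sqrt k))$-competitive and stores $O(1)$ words.
\end{theorem}

The same procedure removes the logarithm from~\cite[Theorem~2]{QZ26}. This is a by-product, and is not used to prove Theorem~\ref{thm:secretary}.

\begin{theorem}\label{thm:quantile}
There is a deterministic, comparison-based quantile estimation algorithm that, given $n$ and $k$, has expected error $O(\sqrt k)$ over the random order and stores $O(1)$ words.
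\end{theorem}

All hidden constants are absolute, and we have not optimized them. We do not revisit the other two results of~\cite{QZ26}, namely exact selection and the black-box reduction for general estimators.

\subsection{Related Work}
\paragraph{The secretary problem.} Updating a threshold at geometrically spaced times is Kleinberg's idea~\cite{Kle05}. Qiao and Zhang~\cite{QZ26} observed that it is enough to control the \emph{expected} error of the thresholds. Our last step, which uses monotone acceptance probabilities to pass from the number of top elements accepted to their sum, is a known device~\cite{CCJ15,AL21}; we prove what we need of it. Bounded memory was studied much earlier by Rubin and Samuels~\cite{RS77}, for a single choice under the expected-rank objective.

\paragraph{Quantile estimation.} Guha and McGregor~\cite{GM09} alternate between sampling a pivot and estimating its rank on fresh elements. With $O(1)$ words, their error is $\sqrt k$ times a polylogarithmic factor in $n$. McGregor and Valiant~\cite{MV12} achieve error $n^{1/3+o(1)}$ for the median, also with $O(1)$ words. We borrow the alternation from~\cite{GM09} and, like~\cite{QZ26}, aim at the remaining gap between a pivot and the target. Unlike those two algorithms, ours never commits to a range that is supposed to contain the target. In this respect it is a form of Robbins--Monro stochastic approximation~\cite{RM51}. Quantile estimators of that kind, such as frugal streaming~\cite{MMS14}, add numerical increments to their estimate, whereas ours takes its steps using comparisons alone.

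\section{Proof Overview}
By a standard coupling, we may picture the elements as independent uniform points in $[0,1]$, with the large elements near $0$. The ideal threshold then sits at $p$. The algorithm cannot see these coordinates, but comparisons let it do two things.
\begin{itemize}
\item \emph{Measure its position.} The fraction of $L$ fresh elements that exceed the threshold estimates the threshold's coordinate. Near $p$, the noise is about $\sqrt{p/L}$.
\item \emph{Move a chosen distance.} Among $m$ fresh elements, the nearest one on a chosen side of the threshold is about $1/m$ away. Finding it requires only a running maximum or minimum.
\end{itemize}
In each round we measure the distance to $p$ and aim to cover half of it. This multiplies the expected error by at most $2/3$, up to the measurement noise. We then double $L$, which multiplies the noise by $1/\sqrt2$. Because $2/3<1/\sqrt2$, the error keeps pace with the noise. An unlucky jump needs no special treatment, since later rounds can move in either direction.

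A round of length $2L$ therefore misclassifies $O(L\sqrt{p/L})=O(\sqrt{pL})$ elements in expectation. These losses form a geometric series with sum $O(\sqrt{pn})=O(\sqrt k)$.

\section{Quantile Estimation in Constant Memory}
\subsection{The Algorithm}
The procedure \CJ{} maintains a threshold $a$, which is either a past element or $\pm\infty$. It starts with $a=+\infty$ and $L=\lceil n/k\rceil$, and repeats the following \emph{round}, stopping as soon as the stream ends.
\begin{enumerate}
\item \textbf{Count.} Read $L$ elements. Let $\hat\theta$ be the fraction of them that exceed $a$, and let $\delta\coloneqq|\hat\theta-p|$.
\item \textbf{Jump.} Read $L$ more elements. If $\delta<2/L$, leave $a$ unchanged. Otherwise, let $W$ consist of the first $\lfloor2/\delta\rfloor-1$ of these elements, and at the end of the round set
\[
a\gets
\begin{cases}
\max\{w\in W:w<a\}&\text{if }\hat\theta<p,\\
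\min\{w\in W:w>a\}&\text{if }\hat\theta>p,
\end{cases}
\]
where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.
\item \textbf{Double.} Set $L\gets2L$.
\end{enumerate}
When $W$ is used we have $2/L\le\delta\le1$, so $1\le|W|<L$. The set $W$ is never stored. The procedure keeps only $a$, one running maximum or minimum, and $O(1)$ integers of magnitude $O(n^2)$; note that $\delta$ is a fraction with denominator $nL$. Hence it uses $O(1)$ words.

Number the rounds $0,1,\ldots,J$, where round $J$ contains $s_n$ and may be incomplete. The schedule depends only on $n$ and $k$. Round $j$ uses $L_j=2^j\lceil n/k\rceil$, and
\begin{equation}\label{eq:schedule}
2^j\le pL_j\le2^{j+1},\qquad 2^J\le k.
\end{equation}
The last inequality is trivial if $J=0$. Otherwise round $J-1$ is complete, so $2^J\le p\cdot2L_{J-1}\le pn=k$.

\subsection{The Analysis}
\paragraph{Labels.} For the analysis only, we generate the random order as follows. Draw $U_1,\ldots,U_n$ independently and uniformly from $(0,1)$, and set $s_t=x_i$ if $U_t$ is the $i$-th smallest of them. We call $U_t$ the \emph{label} of $s_t$, and give $+\infty$ and $-\infty$ the labels $0$ and $1$, respectively. Thus larger elements have smaller labels. Let $\theta_j$ be the label of the threshold held during round $j$. It is determined by the labels in earlier rounds, and so is independent of the labels in round $j$.

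The next lemma describes the length of a jump. It is a direct calculation, given in Appendix~\ref{sec:technical}.

\begin{lemma}\label{lem:jump}
Let $0<\delta\le1$, and let $Z$ be the minimum of $\lfloor2/\delta\rfloor-1$ independent uniform variables on $[0,1]$. Then $\E|Z-\delta|\le\frac23\delta$.
\end{lemma}

\begin{proposition}\label{prop:track}
With $C=2000$, we have $\E|\theta_j-p|\le Cp\,2^{-j/2}$ for all $0\le j\le J$.
\end{proposition}

\begin{proof}
We use induction on $j$. The base case holds because $\theta_0=0$. Assume the bound for some $j<J$, and write $\theta=\theta_j$, $\theta'=\theta_{j+1}$, $L=L_j$ and $\eps=p\,2^{-j/2}$. By~\eqref{eq:schedule}, $p/L\le\eps^2$ and $1/L\le\eps$.

\paragraph{The count.} Given $\theta$, we have $L\hat\theta\sim\Binomial(L,\theta)$, so $\hat\theta$ has mean $\theta$ and variance at most $\theta/L$. The induction hypothesis gives $\E\theta\le(C+1)p$. By Cauchy--Schwarz,
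\begin{equation}\label{eq:count}
\E|\theta-\hat\theta|\le\sqrt{\E[\theta]/L}\le\sqrt{C+1}\,\eps\le45\eps.
\end{equation}

\paragraph{The jump.} Let $\mathcal F$ denote the labels up to the end of the Count step of round $j$. They determine $\theta$, $\hat\theta$ and $\delta$, and the later labels are independent of them. We claim that
\begin{equation}\label{eq:jump}
\E\bigl[\,|\theta'-p|\bigm|\mathcal F\,\bigr]\le|\theta-\hat\theta|+\tfrac23\delta+\tfrac1L.
\end{equation}
If $\delta<2/L$, this follows from $|\theta'-p|=|\theta-p|\le|\theta-\hat\theta|+\delta$.

Suppose next that $\delta\ge2/L$ and $p=\hat\theta+\delta$. Then $\theta'$ is the smallest label in $W$ that is above $\theta$, or $1$ if there is none. For each label $U$ in $W$, consider the offset $(U-\theta)\bmod1$, and let $Z$ be the smallest offset. Labels below $\theta$ have offset greater than $1-\theta$, so $\theta'=\min\{\theta+Z,1\}$. Since $p\le1$,
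\[
|\theta'-p|\le|\theta+Z-p|\le|\theta-\hat\theta|+|Z-\delta|.
\]
Given $\mathcal F$, the offsets are independent and uniform on $[0,1]$, so Lemma~\ref{lem:jump} gives~\eqref{eq:jump}. The case $p=\hat\theta-\delta$ is the mirror image: the offsets are $(\theta-U)\bmod1$, and $\theta'=\max\{\theta-Z,0\}$.

\paragraph{Combining the two steps.} Substitute $\delta\le|\theta-p|+|\theta-\hat\theta|$ into~\eqref{eq:jump} and take expectations. By~\eqref{eq:count} and the induction hypothesis,
\[
\E|\theta'-p|\le\tfrac23\E|\theta-p|+\tfrac53\E|\theta-\hat\theta|+\tfrac1L
\le\bigl(\tfrac23C+76\bigr)\eps\le1410\,\eps\le\frac{C\eps}{\sqrt2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantile}]
Output the threshold held during round $J$, replacing $+\infty$ by $x_1$ and $-\infty$ by $x_n$. Tracking these two elements takes two more words. Let $R$ be the rank of the threshold before this replacement, with $R=0$ for $+\infty$ and $R=n+1$ for $-\infty$.

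The rank $R$ depends only on the relative order of the labels, which is independent of their sorted values. The $i$-th smallest label has mean $i/(n+1)$, so $\E[\theta_J\mid R]=R/(n+1)$. Moreover, $n\le\sum_{j\le J}2L_j<4L_J$, so $2^J>k/8$ by~\eqref{eq:schedule}. Jensen's inequality and Proposition~\ref{prop:track} give
\[
\E|R-(n+1)p|\le(n+1)\E|\theta_J-p|\le2Ck\,2^{-J/2}=O(\sqrt k).
\]
Finally, $|(n+1)p-k|\le1$, and the replacement changes the rank by at most $1$.
\end{proof}

\section{From Quantile Estimation to \texorpdfstring{$k$}{k}-Secretary}
The $k$-secretary algorithm runs \CJ{} once, on the whole stream, and \emph{accepts every element that exceeds the current threshold until $k$ elements have been accepted}. This takes one extra counter. Let $q_i$ be the probability that $x_i$ is accepted. We show that few of the top $k$ elements are missed, and that larger elements are no more likely to be missed than smaller ones.

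\begin{lemma}\label{lem:miss}
We have $\sum_{i=1}^kq_i\ge k-(14C+1)\sqrt k$.
\end{lemma}

\begin{proof}
Consider three sets of positions:
\[
A\coloneqq\{t:s_t\text{ exceeds the threshold on arrival}\},\qquad
G\coloneqq\{t:U_t<p\},\qquad
T\coloneqq\{t:s_t\ge x_k\}.
\]
The algorithm accepts all but $(|A|-k)^+\le|A\setminus T|$ positions of $A$. Hence the number of positions of $T$ that it misses is at most
\[
|T\setminus A|+|A\setminus T|=|A\sd T|\le|A\sd G|+|G\sd T|.
\]
A position $t$ in round $j$ lies in $A\sd G$ exactly when $U_t$ falls between $\theta_j$ and $p$. By independence, this has probability $\E|\theta_j-p|$. Proposition~\ref{prop:track} and~\eqref{eq:schedule} give
\[
\E|A\sd G|\le\sum_{j=0}^J2L_j\cdot Cp\,2^{-j/2}\le4C\sum_{j=0}^J2^{j/2}\le14C\sqrt k.
\]
The sets $G$ and $T$ carry the $|G|$ smallest and the $k$ smallest labels, respectively, so $|G\sd T|=\bigl||G|-k\bigr|$. Since $|G|\sim\Binomial(n,p)$ has mean $k$ and variance at most $k$, we get $\E|G\sd T|\le\sqrt k$.
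\end{proof}

\begin{lemma}\label{lem:monotone}
We have $q_1\ge q_2\ge\cdots\ge q_n$.
\end{lemma}

\begin{proof}
Take an arrival order in which $x_{i+1}$ is accepted, say at time $t$, and swap $x_i$ with $x_{i+1}$. The first $t-1$ elements keep their relative order, because the only possible change among them is that $x_i$ becomes $x_{i+1}$. The algorithm is deterministic and comparison-based, so it reaches time $t$ with the same number of acceptances, and its threshold comes from the same position or is the same infinite value. In the original order that threshold was below $x_{i+1}$, so the swap does not affect it. Thus $x_i$ is accepted in the new order. The swap is a bijection on arrival orders, so $q_i\ge q_{i+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:secretary}]
The algorithm is deterministic and comparison-based, stores $O(1)$ words, and accepts at most $k$ elements. The $x_i$ are non-negative, and both $(x_i)$ and $(q_i)$ are non-increasing, the latter by Lemma~\ref{lem:monotone}. By Chebyshev's sum inequality and Lemma~\ref{lem:miss}, the expected sum of the accepted elements is
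\[
\sum_{i=1}^nq_ix_i\ge\sum_{i=1}^kq_ix_i
\ge\left(\frac1k\sum_{i=1}^kq_i\right)\sum_{i=1}^kx_i
\ge\left(1-\frac{14C+1}{\sqrt k}\right)\sum_{i=1}^kx_i.\qedhere
\]
\end{proof}

\appendix
\section{A Technical Lemma}\label{sec:technical}
\begin{proof}[Proof of Lemma~\ref{lem:jump}]
Let $M\coloneqq\lfloor2/\delta\rfloor\ge2$. Integrating $\Pr[Z>z]=(1-z)^{M-1}$ over $[0,1]$ and over $[\delta,1]$ gives $\E Z=1/M$ and $\E(Z-\delta)^+=(1-\delta)^M/M$. For $\delta<1$,
\[
-\ln(1-\delta)=\sum_{i\ge1}\frac{\delta^i}{i}\ge\sum_{i\ge1}\frac{\delta^i}{2^{i-1}}=\frac{2}{2/\delta-1}\ge\frac2M.
\]
Hence $(1-\delta)^M\le e^{-2}<1/6$, which also holds for $\delta=1$. Since $|Z-\delta|=\delta-Z+2(Z-\delta)^+$ and $1/M\ge\delta/2$,
\[
\E|Z-\delta|=\delta-\frac{1-2(1-\delta)^M}{M}\le\delta-\frac23\cdot\frac\delta2=\frac23\delta.\qedhere
\]
\end{proof}

\end{document}
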